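# The k-nearest neighbor classifier and its bias for two Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the $k$-nearest neighbor ($k$-NN) classifier is Bayes consistent for two Gaussian populations in an infinite-dimensional Hilbert space that have a common Cameron–Martin space. No condition is placed on the decay of the eigenvalues, on the eigenvectors or on the means. We show that the $k$-NN is governed by a ridge-regularized quadratic discriminant, whose bias is half the difference of the two effective dimensions. This gives the limiting error rates and a necessary and sufficient condition for consistency, both for equivalent and for mutually singular populations. For example, the $k$-NN separates two Brownian motions if and only if the ratio of their volatilities exceeds 2. We also construct a bias-corrected rule that is consistent for all of these pairs.

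## 1. Introduction

Curves, spectra and signals are often classified by their nearest neighbors in the $L^2$ distance. Let $\mathcal H$ be an infinite-dimensional real separable Hilbert space. We consider two populations $\pi_i$, $i=1,2$, with distinct Gaussian laws $P_i=N(\mu_i,\Sigma_i)$ on $\mathcal H$, where each $\Sigma_i$ is injective and of trace class. Put $\mu=\mu_2-\mu_1$. The training data are $n$ independent observations from each population, and $x_0$ is a further independent observation from one of them.

The $k$-NN takes a majority vote among the $k$ training points closest to $x_0$. We always assume that $k=k_n$ is odd and $k/n\to0$. Let $e(i)$ be the probability that $x_0\in\pi_i$ is misclassified. A classifier is called *consistent* if
$$
\{e(1)+e(2)\}/2\to e_*\quad\text{as } n\to\infty, \tag{1}
$$
where $e_*=\frac12\int\min(dP_1,dP_2)$ is the Bayes error.

In finite dimensions, Stone (1977) proved consistency for all distributions when $k\to\infty$. In metric spaces, Cérou and Guyader (2006) and Chaudhuri and Dasgupta (2014) proved it under a Lebesgue differentiation condition, and Pestov (2025) characterized the spaces in which it always holds. The examples of Preiss (1981) and Preiss et al. (2021) show that the differentiation condition can fail in $\mathcal H$; see also Györfi et al. (2026). In those examples the classes are specially constructed Borel sets, and the class-conditional laws are not Gaussian.

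For Gaussian classes, Baíllo and Cuevas (2008) and Baíllo et al. (2011) proved consistency for a family of processes with triangular covariance functions. Gadat et al. (2020) gave a logarithmic lower bound in a model with a common covariance. Delaigle and Hall (2012) showed that functional data can allow perfect classification, and Berrendero et al. (2018) related this to mutual singularity. To our knowledge, it has remained open for which Gaussian pairs the $k$-NN satisfies (1), and whether it attains perfect classification when that is possible.

When $n$ is fixed and the dimension grows, nearest neighbor rules are known to favor the population with the smaller variance (Hall et al., 2005; Chan and Hall, 2009). In a fixed finite dimension, this bias disappears as $n\to\infty$. The following example shows that it need not disappear in $\mathcal H$.

Let $\mathcal H=L^2[0,1]$. Let $\pi_1$ be a standard Brownian motion and let $\pi_2$ be $s$ times a standard Brownian motion, where $s>1$. The quadratic variation identifies the population, so $e_*=0$. We prove that the $k$-NN has the following limits for every sequence $k=o(n)$.

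| | $1<s<2$ | $s=2$ | $s>2$ |
|---|---|---|---|
| $\lim e(1)$ | $0$ | $0$ | $0$ |
| $\lim e(2)$ | $1$ | $1/2$ | $0$ |

In Section 2, we identify the bias and give the conditions for (1). In Section 3, we remove the bias. In Section 4, we apply the results to proportional covariances and to mixed fractional Brownian motion. The proofs are in the Appendix.

## 2. The k-NN for Gaussian Functional Data

We use one assumption.

**(A)** There is $c\ge1$ such that $c^{-1}\Sigma_1\le\Sigma_2\le c\Sigma_1$.

Equivalently, $\Sigma_1^{1/2}$ and $\Sigma_2^{1/2}$ have the same range, the Cameron–Martin space. Under (A), we can write
$$\Sigma_2=\Sigma_1^{1/2}(I+K)\Sigma_1^{1/2},\qquad c^{-1}I\le I+K\le cI .$$

By the Feldman–Hájek theorem (Da Prato and Zabczyk, 2014, Chapter 2), $P_1$ and $P_2$ are either equivalent or mutually singular. They are equivalent if and only if (A) holds, $K$ is Hilbert–Schmidt and $\mu=\Sigma_1^{1/2}\theta$ for some $\theta\in\mathcal H$. Thus (A) covers every pair with $e_*>0$, and every singular pair with a common Cameron–Martin space.

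Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_1$, with orthonormal eigenvectors $u_l$. Put
$$K_{ll}=\langle u_l,Ku_l\rangle=\langle u_l,\Sigma_2u_l\rangle/\lambda_l-1.$$

### 2.1. Signal and bias

Let $R_{j1}\le\cdots\le R_{jn}$ be the squared distances from $x_0$ to the training points of $\pi_j$. With $h=(k+1)/2$, the $k$-NN chooses $\pi_2$ exactly when $R_{1h}>R_{2h}$. Ties have probability zero.

For $\varepsilon>0$, define
$$
A_j=\Sigma_j+\varepsilon I,\quad a_j=\Sigma_jA_j^{-1},\quad b_j=I-a_j,\quad d_j=\operatorname{tr}(a_j),\quad S_j=\operatorname{tr}(a_j^2).
$$
The number $d_j$ is the effective dimension of $\pi_j$ at the ridge parameter $\varepsilon$. With $w_j=A_j^{-1/2}(x_0-\mu_j)$, put
$$
\Lambda_j=\frac{\log\det(I+\Sigma_j/\varepsilon)+\|w_j\|^2}{2},\quad
m_j=\frac{d_j+\langle w_j,b_jw_j\rangle}{2},\quad
\sigma_j^2=\frac{S_j}{2}+\langle w_j,a_jb_jw_j\rangle .
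$$
Let $G_j(s)=P_j\{x:\|x-x_0\|^2\le s\}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Lemma 1.** *We have $G_j(2\varepsilon t)\le e^{t-\Lambda_j}$. Moreover, as $\varepsilon\to0$, uniformly in $x_0\in\mathcal H$ and $t\in\mathbb R$,*
$$
G_j(2\varepsilon t)=\frac{e^{t-\Lambda_j}}{\sigma_j}\Big\{\phi\Big(\frac{t-m_j}{\sigma_j}\Big)+o(1)\Big\}.
$$

**Remark 1.** The proof uses exponential tilting, a classical tool for small ball probabilities. See Lifshits (1997), and Dereich (2003) for random centers. We need uniformity in the center because $x_0$ may come from the other population.

Lemma 1 leads to the discriminant function
$$y_\varepsilon=\Lambda_1-\Lambda_2 .$$
This is the quadratic discriminant with $\Sigma_j$ replaced by $\Sigma_j+\varepsilon I$, a regularization of the type studied by Friedman (1989). For $j=3-i$, define
$$
\Delta_i=\frac12\Big[\operatorname{tr}\{A_j^{-1}(\Sigma_i-\Sigma_j)\}+\log\frac{\det(I+\Sigma_j/\varepsilon)}{\det(I+\Sigma_i/\varepsilon)}+\langle\mu,A_j^{-1}\mu\rangle\Big],
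\qquad \kappa=\frac{d_1-d_2}{2}.
$$
The signal $\Delta_i$ is the Kullback–Leibler divergence between the populations after white noise of variance $\varepsilon$ is added. We call $\kappa$ the bias.

Let $E_i$ denote expectation for $x_0\in\pi_i$, and let $v_i^2$ be the corresponding variance of $y_\varepsilon$. An explicit expression for it is given in (A.4). For equivalent populations, let $y_*=\log (dP_2/dP_1)(x_0)$.

**Lemma 2.** *Assume (A), and let $\varepsilon\to0$.*

*(i) $E_i(y_\varepsilon)=(-1)^i\Delta_i+\kappa$ and $v_i^2\le2c^4\Delta_i$.*

*(ii) If $P_1$ and $P_2$ are equivalent, then $y_\varepsilon-\kappa\to y_*$ in probability under both laws, and*
$$
\kappa=-\frac12\sum_{l}\frac{\varepsilon\lambda_l}{(\lambda_l+\varepsilon)^2}K_{ll}+o(1).
$$

*(iii) If $P_1$ and $P_2$ are singular, then $v_i\to\infty$, and $\{y_\varepsilon-E_i(y_\varepsilon)\}/v_i$ converges in law to $N(0,1)$ for $x_0\in\pi_i$.*

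### 2.2. Equivalent populations

Let $L=\log(n/k)$ and
$$
\ell(\varepsilon)=\frac12\sum_l\Big\{\log\Big(1+\frac{\lambda_l}{\varepsilon}\Big)-\frac{\varepsilon\lambda_l}{(\lambda_l+\varepsilon)^2}\Big\}.
$$
This function decreases continuously from $\infty$ to $0$. Let $\varepsilon_n$ be any sequence with $\ell(\varepsilon_n)=L+O(1)$, so that $\varepsilon_n\to0$. It is the ridge parameter that the $k$-NN implicitly uses.

**Theorem 1.** *Suppose that $P_1$ and $P_2$ are equivalent. For $x_0$ from either population,*
$$
\frac{R_{1h}-R_{2h}}{2\varepsilon_n}=y_*+\kappa(\varepsilon_n)+O_p(k^{-1/2})+o_p(1).
$$

Thus, for large $k$, the $k$-NN acts as the Bayes rule with its threshold displaced by $\kappa(\varepsilon_n)$.

**Corollary 1.** *Suppose that $P_1$ and $P_2$ are equivalent and $k\to\infty$. Then*
$$
e(1)=P_1\{y_*>-\kappa(\varepsilon_n)\}+o(1),\qquad e(2)=P_2\{y_*<-\kappa(\varepsilon_n)\}+o(1).
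$$
*The $k$-NN is consistent if*
$$
\sum_l\frac{\varepsilon\lambda_l}{(\lambda_l+\varepsilon)^2}K_{ll}\to0\quad\text{as }\varepsilon\to0. \tag{2}
$$
*If $k_n$ is nondecreasing, then (2) is also necessary.*

By dominated convergence, (2) holds when $K$ is of trace class. Section 4.2 shows that it can fail when $K$ is only Hilbert–Schmidt.

### 2.3. Mutually singular populations

Define
$$
\gamma_i(\varepsilon)=\frac{\Delta_i+(-1)^i\kappa}{v_i},\qquad i=1,2 .
$$
The results of this section allow $k$ to remain bounded.

**Theorem 2.** *Assume (A), and suppose that $P_1$ and $P_2$ are singular. For $i=1,2$,*
$$
\liminf_{\varepsilon\to0}\Phi(-\gamma_i)\le\liminf_{n\to\infty}e(i)\le\limsup_{n\to\infty}e(i)\le\limsup_{\varepsilon\to0}\Phi(-\gamma_i).
$$
*If $k_n$ is nondecreasing, the first and last inequalities are equalities.*

**Corollary 2.** *In the setting of Theorem 2, the $k$-NN is consistent if*
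$$
\frac{\Delta_1-\kappa}{v_1}\to\infty\quad\text{and}\quad\frac{\Delta_2+\kappa}{v_2}\to\infty\quad\text{as }\varepsilon\to0. \tag{3}
$$
*If $k_n$ is nondecreasing, then (3) is also necessary. Furthermore, for every $k=o(n)$,*
$$
e(i)\to0\ \text{ if }\ \limsup_{\varepsilon\to0}\frac{(-1)^{i+1}\kappa}{\Delta_i}<1,\qquad
e(i)\to1\ \text{ if }\ \liminf_{\varepsilon\to0}\frac{(-1)^{i+1}\kappa}{\Delta_i}>1 .
$$

**Remark 2.** If $\Sigma_1$ and $\Sigma_2$ have the same eigenvalues, then $\kappa=0$. Under (A), the $k$-NN with $k\to\infty$ is then consistent for all means and eigenvectors. In particular, for a common covariance it attains perfect classification whenever any classifier does.

**Remark 3.** The sample sizes enter the proofs only through (A.7). For unequal sizes $n_1\asymp n_2\asymp n$, Theorem 2 is unchanged, and Theorem 1 holds with the extra term $\log(n_2/n_1)$.

**Remark 4.** We do not give a characterization when (A) fails. In that case, the argument still shows that $e(i)\to0$ if $\{\Delta_i+(-1)^i\kappa-\log S_i\}/(1+v_i)\to\infty$.

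## 3. Bias-Corrected Nearest Neighbor Classifier

For a fixed sample size in high dimensions, Chan and Hall (2009) and Nakayama et al. (2017) corrected classifiers by subtracting an estimated difference of covariance traces. Here the quantity to subtract is the difference of effective dimensions.

Choose $\varepsilon$ depending on $n$ so that $\varepsilon\to0$ and $\varepsilon\log n\to\infty$. Let $\hat\Sigma_j$ be the sample covariance of $\pi_j$, and put
$$
\hat d_j=\operatorname{tr}\{\hat\Sigma_j(\hat\Sigma_j+\varepsilon I)^{-1}\},\qquad
\hat\Lambda_j=\min_{1\le r\le n}\Big\{\frac{R_{jr}}{2\varepsilon}+\log\frac nr\Big\}.
$$
The minimum selects a number of neighbors for each population. We define
$$
\hat y_{BC}=\hat\Lambda_1-\hat\Lambda_2-\frac{\hat d_1-\hat d_2}{2}, \tag{4}
$$
and assign $x_0$ to $\pi_2$ exactly when $\hat y_{BC}>0$.

**Theorem 3.** *Under (A), the classifier (4) is consistent. More precisely, $\hat y_{BC}=y_*+o_p(1)$ for equivalent populations, and $\hat y_{BC}/\Delta_i=(-1)^i+o_p(1)$ for singular populations and $x_0\in\pi_i$.*

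**Remark 5.** Other consistent rules are known, including the universally consistent rule of Hanneke et al. (2021). Theorem 3 shows that, at a common ridge parameter, one scalar correction to the neighbor distances removes the need for (2) and (3).

## 4. Examples

### 4.1. Proportional covariances

For $\alpha>1$, let
$$g(\rho)=(\alpha+1)\rho^{1/\alpha}-\alpha-\rho .$$
This function is strictly concave, with $g(1)=0$, $g'(1)>0$ and $g(\rho)\to-\infty$ as $\rho\to\infty$. Hence it has a unique zero $\rho_\alpha>1$.

**Corollary 3.** *Suppose that $\mu_1=\mu_2$, $\Sigma_2=\rho\Sigma_1$ with $\rho>1$, and $\lambda_l\sim\lambda l^{-\alpha}$ for some $\lambda>0$ and $\alpha>1$.*

*(i) We have $e(1)\to0$. Also, $e(2)\to1$ if $\rho<\rho_\alpha$, and $e(2)\to0$ if $\rho>\rho_\alpha$.*

*(ii) For Brownian motion, $\alpha=2$ and $\rho_2=4$. At $\rho=4$, we have $e(2)\to1/2$.*

*(iii) Let $\rho<\rho_\alpha$ and $x_0\in\pi_2$. With probability tending to one, $x_0$ is misclassified simultaneously for all odd $k\le k_n$.*

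Parts (i) and (ii) give the table in Section 1. Part (iii) shows that a data-driven choice of $k\le k_n$, such as cross-validation, cannot repair the failure.

### 4.2. Adding a smoother component

**Corollary 4.** *Suppose that $\mu_1=\mu_2$ and $\lambda_l\asymp l^{-\alpha}$ with $\alpha>1$. Suppose also that $K$ is compact and nonnegative, with $K_{ll}\asymp l^{-\delta}$ for some $\delta\in(0,1)$. Then $e(1)\to0$ and $e(2)\to1$.*

*In particular, this holds in $L^2[0,1]$ when $\pi_1$ is a Brownian motion and $\pi_2$ is the sum of a Brownian motion and an independent fractional Brownian motion with Hurst index $H\in(1/2,1)$.*

For $H>3/4$, these two laws are equivalent (Cheridito, 2001). Thus the $k$-NN can be asymptotically no better than guessing even when a likelihood ratio exists.

## Appendix

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and put $S=S_1$. Limits are taken as $\varepsilon\to0$, so that $S_j\to\infty$. Under (A), the min–max principle gives $S_1\asymp S_2$. All arguments involving $n$ also apply along subsequences.

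Let $g_l$ be independent standard normal variables. Consider
$$Z=\sum_l\{p_l(g_l^2-1)/2+q_lg_l\},$$
where $|p_l|\le c$ and $s^2=\operatorname{Var}(Z)=\sum_l(p_l^2/2+q_l^2)<\infty$. Its characteristic function is
$$
\psi(\tau)=\prod_l(1-\mathrm i\tau p_l)^{-1/2}\exp\Big\{-\frac{\mathrm i\tau p_l}{2}-\frac{\tau^2q_l^2}{2(1-\mathrm i\tau p_l)}\Big\}. \tag{A.1}
$$
Taylor's formula, applied to the logarithm of each factor, gives
$$
|\log\psi(\tau)+\tau^2s^2/2|\le c|\tau|^3s^2/2. \tag{A.2}
$$

**Proof of Lemma 1.** Fix $x_0$ and omit the index $j$. Let $X\sim P_j$ and $W=\|X-x_0\|^2/(2\varepsilon)$. Gaussian integration in the eigenbasis of $\Sigma_j$ gives $E(e^{-W})=e^{-\Lambda}$.

Under the tilted law $e^{\Lambda-W}dP_j$, the coordinates of $(X-x_0)/\sqrt\varepsilon$ are independent $N(-\sqrt{b_l}\,w_l,a_l)$ variables. Here $a_l$ and $b_l$ are the eigenvalues of $a$ and $b$, and $w_l$ are the coordinates of $w$. Hence $W-m$ has the form of $Z$, with
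$$p_l=a_l\in(0,1),\qquad q_l^2=a_lb_lw_l^2,\qquad s=\sigma.$$

Let $f$ be the density of the sum of the tilted $W$ and an independent standard exponential variable. Undoing the tilt, we obtain
$$G(2\varepsilon t)=e^{t-\Lambda}f(t).$$
Since $f\le1$, the first assertion follows.

From (A.1),
$$
|\psi(\tau)|=\prod_l(1+\tau^2a_l^2)^{-1/4}\exp\Big\{-\frac{\tau^2q_l^2}{2(1+\tau^2a_l^2)}\Big\}.
$$
This is at most $e^{-\tau^2\sigma^2/4}$ for $|\tau|\le1$. It is also nonincreasing in $|\tau|$, and $1+\tau^2a_l^2\ge(1+\tau^2)^{a_l^2}$. Therefore, for $|\tau|\ge1$ and $S_j\ge8$,
$$|\psi(\tau)|\le|\psi(1)|^{1/2}|\psi(\tau)|^{1/2}\le e^{-\sigma^2/8}(1+\tau^2)^{-1}.$$

Fourier inversion gives
$$
\sup_z|\sigma f(m+\sigma z)-\phi(z)|\le\frac1{2\pi}\int\Big|\frac{\psi(\tau/\sigma)}{1-\mathrm i\tau/\sigma}-e^{-\tau^2/2}\Big|\,d\tau .
$$
On $|\tau|\le\sigma$, the integrand is at most $2e^{-\tau^2/4}$. By (A.2), it tends to zero pointwise as $\sigma\to\infty$, at a rate depending only on $\tau$ and $\sigma$. The remaining integral is $O(\sigma e^{-\sigma^2/8})$. Since $\sigma^2\ge S_j/2$ for every $x_0$, the convergence is uniform. $\square$

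**Proof of Lemma 2.** By symmetry, we take $i=1$. Write $a=a_1$, $b=b_1$ and $K_\varepsilon=a^{1/2}Ka^{1/2}$. Then
$$A_2=A_1^{1/2}(I+K_\varepsilon)A_1^{1/2},\qquad c^{-1}I\le I+K_\varepsilon\le cI.$$
Put
$$
Q=\Sigma_1^{1/2}A_2^{-1}\Sigma_1^{1/2}=a^{1/2}(I+K_\varepsilon)^{-1}a^{1/2},\qquad M=a-Q,\qquad\beta=\Sigma_1^{1/2}A_2^{-1}\mu .
$$
Write $x_0=\mu_1+\Sigma_1^{1/2}\xi$, where $\xi$ is a standard white noise. Expanding the quadratic forms, we have
$$
y_\varepsilon=\kappa-\Delta_1+\tfrac12\{\langle\xi,M\xi\rangle-\operatorname{tr}M\}+\langle\beta,\xi\rangle \tag{A.3}
$$
and
$$
v_1^2=\tfrac12\|M\|_2^2+\|\beta\|^2,\qquad 2\Delta_1=\operatorname{tr}F(K_\varepsilon)+\langle\mu,A_2^{-1}\mu\rangle, \tag{A.4}
$$
where $F(t)=\log(1+t)-t/(1+t)$.

On $[c^{-1}-1,c-1]$, we have $F(t)\ge t^2/(2c^2)$. Also, $\|M\|_2\le c\|K_\varepsilon\|_2$ and $\|\beta\|^2\le c\langle\mu,A_2^{-1}\mu\rangle$. This proves (i).

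For (iii), note that $a\to I$ strongly, so $M\to K(I+K)^{-1}$ strongly. Suppose that $v_1$ is bounded along a sequence. By Fatou's lemma, $K$ is Hilbert–Schmidt. Since $\|\beta\|^2\ge c^{-1}\|\Sigma_2^{1/2}A_2^{-1}\mu\|^2$, monotone convergence shows that $\mu$ lies in the range of $\Sigma_2^{1/2}$. The populations are then equivalent. Thus $v_1\to\infty$ in the singular case. Asymptotic normality follows from (A.2), because $\|M\|\le c$.

For (ii), $K$ is Hilbert–Schmidt and $\mu=\Sigma_1^{1/2}\theta$. Hence $K_\varepsilon\to K$ and $M\to K(I+K)^{-1}$ in $\|\cdot\|_2$, and $\beta=Q\theta\to(I+K)^{-1}\theta$. Since $F(t)/t^2$ extends continuously to $t=0$,
$$2\Delta_1\to\operatorname{tr}F(K)+\langle\theta,(I+K)^{-1}\theta\rangle.$$
Use an eigenbasis of $K$, with eigenvalues $t_l$. By (A.3), $y_\varepsilon-\kappa$ converges in $L^2(P_1)$ to
$$
\frac12\sum_l\Big\{\xi_l^2-\frac{(\xi_l-\theta_l)^2}{1+t_l}-\log(1+t_l)\Big\}=y_*. \tag{A.5}
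$$
The equality is the product formula for the density of $\bigotimes_lN(\theta_l,1+t_l)$ with respect to $\bigotimes_lN(0,1)$. Convergence in probability transfers to $P_2$ by absolute continuity.

The resolvent identity gives
$$
A_2^{-1}\Sigma_1^{1/2}=A_1^{-1}\Sigma_1^{1/2}(I-KQ). \tag{A.6}
$$
Consequently,
$$
2\kappa=\varepsilon\operatorname{tr}(A_2^{-1}-A_1^{-1})=-\operatorname{tr}(abK)+\operatorname{tr}(abKQK).
$$
The last term is bounded in absolute value by $c\|abK\|_2\|K\|_2$. This tends to zero because $ab\to0$ strongly. $\square$

We next prove three auxiliary lemmas. Define the continuous functions
$$\ell_{ij}(\varepsilon)=E_i(\Lambda_i-m_j).$$
Then $\ell_{11}=\ell$, and $\ell_{22}$ is the same function for the eigenvalues of $\Sigma_2$.

**Lemma A.1.** *Assume (A), and let $x_0\in\pi_i$. For $j=1,2$,*
$$\sigma_j^2/E_i(\sigma_j^2)=1+o_p(1),\qquad\Lambda_i-m_j=\ell_{ij}+O_p(\sigma_j).$$
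*For $j\ne i$, we have $\sigma_i=O_p(\sigma_j)$ and $\sigma_j=O_p\{(1+v_i)\sigma_i\}$. Also, $\ell_{ij}\to\infty$ along every sequence $\varepsilon\to0$ on which $\gamma_i$ is bounded above.*

**Proof.** Write $a=a_j$ and $b=b_j$. The vector $w_j$ is Gaussian, with mean $\nu=A_j^{-1/2}(\mu_i-\mu_j)$ and covariance $\Gamma$ satisfying $c^{-1}a\le\Gamma\le ca$. Hence
$$E_i(\sigma_j^2)\asymp S+\langle\nu,ab\nu\rangle.$$
For $D=b$ and for $D=ab$,
$$
\operatorname{Var}\langle w_j,Dw_j\rangle=2\|\Gamma^{1/2}D\Gamma^{1/2}\|_2^2+4\|\Gamma^{1/2}D\nu\|^2\le2c^2S_j+4c\langle\nu,ab\nu\rangle .
$$
Thus $m_j$ and $\sigma_j^2$ have variances $O\{E_i(\sigma_j^2)\}$. So does $\Lambda_i$, whose variance is $S_i/2$. Chebyshev's inequality gives the first two assertions.

Let $j\ne i$. From (A.4),
$$\langle\nu,ab\nu\rangle\le c\langle\nu,\Gamma\nu\rangle\le cv_i^2.$$
This gives the comparisons between $\sigma_i$ and $\sigma_j$.

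Finally, put $V=S_j+\langle\nu,a\nu\rangle$. Since $-\log(1-t)-t\ge t^2/2$ on $[0,1)$,
$$
E_i(\Lambda_j-m_j)=\tfrac12\operatorname{tr}\{-\log(I-a)-a\}+\tfrac12E_i\langle w_j,aw_j\rangle\ge V/4 .
$$
Also, $v_i^2\le2\operatorname{Var}(\Lambda_i)+2\operatorname{Var}(\Lambda_j)=O(V)$. If $\gamma_i$ is bounded above, then
$$\ell_{ij}=E_i(\Lambda_j-m_j)-\gamma_iv_i\ge V/4-O(V^{1/2})\to\infty.\qquad\square$$

Let $U_j=G_j(R_{jh})$. Given $x_0$, this is the $h$th smallest of $n$ independent uniform variables. Therefore,
$$
\log U_j=-L+O_p(1),\qquad\log(U_1/U_2)=O_p(k^{-1/2}). \tag{A.7}
$$
For a deterministic sequence $\varepsilon\to0$, put
$$
T_j=\frac{R_{jh}}{2\varepsilon},\qquad B_j=\Lambda_j+\log(\sqrt{2\pi}\,\sigma_jU_j),\qquad z_j=\frac{\Lambda_j-m_j-L}{\sigma_j}.
$$
By Lemma 1, every random $t$ with $t-m_j=O_p(\sigma_j)$ satisfies
$$
\log\frac{G_j(2\varepsilon t)}{U_j}=t-B_j-\frac{(t-m_j)^2}{2\sigma_j^2}+o_p(1). \tag{A.8}
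$$

**Lemma A.2.** *We always have $T_j\ge B_j-o(1)$. If $z_j=O_p(1)$, then $T_j=B_j+z_j^2/2+o_p(1)$.*

**Proof.** The first assertion is Lemma 1 at $t=T_j$, together with $\phi\le(2\pi)^{-1/2}$.

For the second, fix $\eta>0$ and let $t_\pm=B_j+z_j^2/2\pm\eta$. By (A.7), $(t_\pm-m_j)/\sigma_j=z_j+o_p(1)$. Hence (A.8) gives
$$\log\{G_j(2\varepsilon t_\pm)/U_j\}=\pm\eta+o_p(1).$$
As $G_j$ is nondecreasing, $t_-<T_j<t_+$ with probability tending to one. $\square$

**Lemma A.3.** *Suppose that $P_1$ and $P_2$ are equivalent. Under either law,*
$$\Lambda_1-\Lambda_2=o_p(S^{1/2}),\qquad m_1-m_2=o_p(S^{1/2}),\qquad\sigma_1/\sigma_2=1+o_p(1).$$

**Proof.** It suffices to work under $P_1$, with the notation of the proof of Lemma 2. For every $r$,
$$|\operatorname{tr}(abK)|\le r\|K\|+S^{1/2}\Big(\sum_{l>r}K_{ll}^2\Big)^{1/2}.$$
By Lemma 2(ii), $\kappa=o(S^{1/2})$, and the first assertion follows.

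Let $\zeta=\theta+KQ(\xi-\theta)$. From (A.6),
$$A_2^{-1}(x_0-\mu_2)=A_1^{-1}\Sigma_1^{1/2}(\xi-\zeta).$$
Since $2m_j=d_j+\varepsilon\|A_j^{-1}(x_0-\mu_j)\|^2$, we obtain
$$
m_1-m_2=\kappa+\langle ab\xi,\zeta\rangle-\tfrac12\langle\zeta,ab\zeta\rangle .
$$
Let $\Pi_r$ be the projection onto the span of $u_1,\dots,u_r$. Then $E\|\zeta\|^2=O(1)$ and
$$
E\|(I-\Pi_r)\zeta\|^2\le2\|(I-\Pi_r)\theta\|^2+2c^2(1+\|\theta\|^2)\|(I-\Pi_r)K\|_2^2=:\eta_r^2,
$$
where $\eta_r\to0$ as $r\to\infty$. Also, $E\|\Pi_rab\xi\|^2\le r$ and $E\|ab\xi\|^2\le S$. Thus
$$E|\langle ab\xi,\zeta\rangle|\le O(r^{1/2})+\eta_rS^{1/2},$$
which proves the second assertion.

Let $V_j=E_j(\sigma_j^2)=\frac32\operatorname{tr}(a_j^2)-\operatorname{tr}(a_j^3)\asymp S$. By Lemma A.1, $\sigma_j^2/V_j\to1$ in $P_j$-probability, and hence under both laws. Moreover,
$$a_1-a_2=b^{1/2}\{(I+K_\varepsilon)^{-1}-I\}b^{1/2}, \tag{A.9}$$
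so $\|a_1-a_2\|_2\le c\|K\|_2$. Telescoping the powers and applying the Cauchy–Schwarz inequality gives $V_1-V_2=O(S^{1/2})$. This proves the third assertion. $\square$

**Proof of Theorem 1.** Take $\varepsilon=\varepsilon_n$ and $x_0\in\pi_1$. Lemma A.1 gives $z_1=O_p(1)$, and Lemma A.3 gives $z_2=z_1+o_p(1)$. Applying Lemma A.2 to both populations, we obtain
$$T_1-T_2=y_\varepsilon+\log(U_1/U_2)+o_p(1).$$
Now use Lemma 2(ii) and (A.7). The case $x_0\in\pi_2$ follows by absolute continuity. $\square$

**Proof of Corollary 1.** The series (A.5) has independent terms, and at least one is nonconstant. That term has a density, and its support is a half-line or the whole line. The same is therefore true of $y_*$. In particular, the distribution function of $y_*$ is uniformly continuous under both laws. The formulas for $e(i)$ follow from Theorem 1.

Let $r(t)=\{P_1(y_*>-t)+P_2(y_*<-t)\}/2$. Then
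$$
r(t)-e_*=\tfrac12E_1\big[\,|e^{y_*}-1|\,\mathbf 1\{y_*\text{ lies between }0\text{ and }-t\}\big].
$$
Since $E_1(e^{y_*})=1$, zero is an interior point of the support of $y_*$. Thus $r(t)-e_*$ is continuous, positive for $t\ne0$, and nondecreasing as $t$ moves away from zero. Consistency is therefore equivalent to $\kappa(\varepsilon_n)\to0$. By Lemma 2(ii), condition (2) says that $\kappa(\varepsilon)\to0$, so it is sufficient.

Suppose that $k_n$ is nondecreasing. Then $L_n=\log(n/k_n)\to\infty$ and $L_{n+1}\le L_n+1$. Taking first passage times, we see that
$$
\text{for every sequence }t_m\to\infty\text{ there are }n_m\to\infty\text{ with }L_{n_m}=t_m+O(1). \tag{A.10}
$$
If (2) fails, choose $\varepsilon^{(m)}\to0$ with $|\kappa(\varepsilon^{(m)})|$ bounded away from zero. Apply (A.10) to $t_m=\ell(\varepsilon^{(m)})$. Then (1) fails along $n_m$. $\square$

**Proof of Theorem 2.** Let $x_0\in\pi_i$ and $j=3-i$. An error occurs exactly when $T_i>T_j$. By Lemma 2, $(\Lambda_i-\Lambda_j)/v_i+\gamma_i$ converges in law to $N(0,1)$. By Lemma A.1 and (A.7),
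$$B_i-B_j=\Lambda_i-\Lambda_j+o_p(v_i). \tag{A.11}$$

First, suppose that $\varepsilon\to0$ and $\ell_{ii}(\varepsilon)=L+O(1)$. Then $z_i=O_p(1)$ by Lemma A.1. Lemma A.2 gives $T_i-T_j\le B_i-B_j+O_p(1)$. Hence
$$e(i)\le\Phi\{-\gamma_i(\varepsilon)\}+o(1). \tag{A.12}$$

Next, suppose that $\varepsilon\to0$ and $\ell_{ij}(\varepsilon)=L+O(1)$. Put $t=B_i-1$. By Lemma A.2, $T_i>t$ for all large $n$. By Lemma A.1,
$$t-m_j=(\Lambda_i-m_j-L)+\log\sigma_i+O_p(1)=O_p(\sigma_j).$$
Thus (A.8) gives
$$\log\{G_j(2\varepsilon t)/U_j\}=B_i-B_j+O_p(1).$$
When this is positive, $T_j<t<T_i$. Hence, by (A.11),
$$e(i)\ge\Phi\{-\gamma_i(\varepsilon)\}-o(1). \tag{A.13}$$

For the last inequality of the theorem, solve $\ell_{ii}(\varepsilon)=L$ and use (A.12).

For the first inequality, we may assume that its left side is positive. Then $\gamma_i$ is bounded above on some interval $(0,\varepsilon_0]$. By Lemma A.1 and continuity, $\ell_{ij}(\varepsilon)=L$ has a solution in that interval for all large $n$. These solutions tend to zero, so (A.13) applies.

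Finally, let $k_n$ be nondecreasing. Choose $\varepsilon^{(m)}\to0$ attaining $\liminf\Phi(-\gamma_i)$. Applying (A.10) to $\ell_{ii}(\varepsilon^{(m)})$ and then (A.12) gives equality in the first inequality. If $\limsup\Phi(-\gamma_i)=0$, the last inequality is already an equality. Otherwise, choose $\varepsilon^{(m)}\to0$ attaining this upper limit. Lemma A.1 gives $\ell_{ij}(\varepsilon^{(m)})\to\infty$, and (A.10) and (A.13) give equality. $\square$

**Proofs of Corollary 2 and Remark 4.** The statements about (3) follow from Theorem 2. The remaining statements of Corollary 2 follow because $\Delta_i/v_i\ge v_i/(2c^4)\to\infty$.

For Remark 4, note that (A) is not needed for the formula for $E_i(y_\varepsilon)$, for Lemma A.2, or for the case $j=i$ of Lemma A.1. Solve $\ell_{ii}(\varepsilon)=L$. The first assertion of Lemma 1 gives $T_j\ge\Lambda_j+\log U_j$ for $j=3-i$. Hence
$$T_i-T_j\le\Lambda_i-\Lambda_j+\tfrac12\log S_i+O_p(1).$$
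Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 3.** Let $\hat G_j$ be the empirical distribution function of $R_{j1},\dots,R_{jn}$. Then
$$e^{-\hat\Lambda_j}=\sup_{t\ge0}e^{-t}\hat G_j(2\varepsilon t).$$
Conditionally on $x_0$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\hat G_j-G_j|=O_p(n^{-1/2})$. By Lemma 1,
$$
e^{-\hat\Lambda_j}=\frac{e^{-\Lambda_j}\{1+o(1)\}}{\sqrt{2\pi}\,\sigma_j}+O_p(n^{-1/2}).
$$
Both $\Lambda_j$ and $\sigma_j^2$ are $O_p(1/\varepsilon)=o_p(\log n)$. Thus
$$\hat\Lambda_j=\Lambda_j+\log(\sqrt{2\pi}\,\sigma_j)+o_p(1).$$

Put $\hat a_j=\hat\Sigma_j(\hat\Sigma_j+\varepsilon I)^{-1}$. The resolvent identity gives
$$\hat d_j-d_j=\varepsilon^{-1}\operatorname{tr}\{(\hat\Sigma_j-\Sigma_j)(I-\hat a_j)(I-a_j)\}.$$
Since the observations have finite fourth moments,
$$
|\hat d_j-d_j|\le\frac{|\operatorname{tr}(\hat\Sigma_j-\Sigma_j)|}{\varepsilon}+\frac{\|\hat\Sigma_j-\Sigma_j\|_2(\|\hat\Sigma_j\|_2+\|\Sigma_j\|_2)}{\varepsilon^2}=O_p(n^{-1/2}\varepsilon^{-2})=o_p(1).
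$$
It follows that
$$\hat y_{BC}=y_\varepsilon-\kappa+\log(\sigma_1/\sigma_2)+o_p(1).$$

In the equivalent case, this is $y_*+o_p(1)$ by Lemmas 2 and A.3, and $y_*$ has no atom at zero. In the singular case, it is $(-1)^i\Delta_i+O_p(v_i)$ by Lemmas 2 and A.1, and $v_i=o(\Delta_i)$. In both cases (1) follows. $\square$

**Proof of Corollary 3.** The populations are singular, since $K=(\rho-1)I$. Put $N=(\lambda/\varepsilon)^{1/\alpha}$ and $J=\int_0^\infty(1+t^\alpha)^{-1}dt$. Comparison of sums with integrals gives, for fixed $s>0$,
$$
\sum_l\frac{s\lambda_l}{s\lambda_l+\varepsilon}\sim JNs^{1/\alpha},\qquad\sum_l\log\Big(1+\frac{s\lambda_l}\varepsilon\Big)\sim\alpha JNs^{1/\alpha}.
$$
Therefore,
$$
2E_2(\Lambda_2-\Lambda_1)=JN\{g(\rho)+o(1)\},\qquad 2E_1(\Lambda_1-\Lambda_2)=JN\{\rho^{1/\alpha}g(1/\rho)+o(1)\}.
$$
Also, $v_i^2=O(N)$ and $g(1/\rho)<0$. Theorem 2 gives (i).

For Brownian motion, $\lambda_l=\{\pi(l-1/2)\}^{-2}$ and $g(\rho)=-(\sqrt\rho-1)(\sqrt\rho-2)$. With $r=\varepsilon^{-1/2}$, the product formula for $\cosh$ gives
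$$\det(I+\Sigma_1/\varepsilon)=\cosh r,\qquad d_1=(r/2)\tanh r.$$
At $\rho=4$,
$$
2E_2(\Lambda_2-\Lambda_1)=\log\frac{\cosh2r}{\cosh r}+r\tanh2r-2r\tanh r\to0 .
$$
Hence $\gamma_2\to0$, which proves (ii).

For (iii), let $x_0\in\pi_2$. Each $\Lambda_j$ is monotone in $N$ and has variance $O(N)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $N=1,4,9,\dots$. This shows that $\Lambda_j/N$ converges almost surely to the limit of its mean. Thus, almost surely, $(\Lambda_2-\Lambda_1)/N\to Jg(\rho)/2>0$ and $\sigma_1^2\le2m_1\le2\Lambda_1=O(N)$.

At $s=2\varepsilon m_1$, Lemma 1 now gives
$$G_2(s)/G_1(s)=O(\sigma_1e^{\Lambda_1-\Lambda_2})\to0.$$
The radius $s=\varepsilon d_1+\|b_1(x_0-\mu_1)\|^2$ is positive and continuous in $\varepsilon$, and it tends to zero. Hence $G_2(s)/G_1(s)\to0$ almost surely as $s\to0$.

Represent uniform order statistics by sums of exponential variables. The strong law then gives
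$$\max_{h\le n}G_1(R_{1h})/G_2(R_{2h})=O_p(1).$$
Also, $\max_{h\le k_n}R_{1h}=o_p(1)$, because $G_1(s)>0$ for all $s>0$. Consequently, with probability tending to one, $G_2(R_{1h})<G_2(R_{2h})$ for all $h\le k_n$. This implies $R_{1h}<R_{2h}$ for all such $h$. $\square$

**Proof of Corollary 4.** Put $N=\varepsilon^{-1/\alpha}$, and use the notation of the proof of Lemma 2. From (A.9) and $K\ge0$,
$$-2\kappa=\operatorname{tr}\{bK_\varepsilon(I+K_\varepsilon)^{-1}\}\ge c^{-1}\operatorname{tr}(abK).$$
The terms with $N\le l\le2N$ show that this is at least a constant multiple of $N^{1-\delta}$. Also,
$$\operatorname{tr}K_\varepsilon=\sum_l\frac{\lambda_lK_{ll}}{\lambda_l+\varepsilon}=O(N^{1-\delta}).$$

Let $t_r$ be the $r$th largest eigenvalue of $K$. It bounds the $r$th largest eigenvalue of $K_\varepsilon$, so
$$
2(\Delta_1+\Delta_2)=\operatorname{tr}\{K_\varepsilon^2(I+K_\varepsilon)^{-1}\}\le r\|K\|^2+t_r\operatorname{tr}K_\varepsilon .
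$$
As $t_r\to0$, we have $\kappa\to-\infty$ and $\Delta_i=o(|\kappa|)$. Theorem 1 gives the conclusion in the equivalent case, and Corollary 2 gives it in the singular case.

For the mixed fractional Brownian motion, put $\omega_l=\pi(l-1/2)$, so that $u_l(s)=\sqrt2\sin\omega_ls$. Integration by parts shows that the matrix of $K$ in the basis $u_l$ equals the matrix of the kernel $H(2H-1)|s-t|^{2H-2}$ in the orthonormal basis $\sqrt2\cos\omega_ls$. This weakly singular covariance kernel defines a compact nonnegative operator. Finally,
$$
K_{ll}=2H(2H-1)\int_0^1t^{2H-2}\cos(\omega_lt)\,dt+O(\omega_l^{-1})\sim\Gamma(2H+1)\sin(\pi H)\,\omega_l^{1-2H},
$$
where $\Gamma$ is the gamma function. Thus the assumptions hold with $\alpha=2$ and $\delta=2H-1$. $\square$
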